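# A Good Score Can Copy with Probability $1-d^{-\varepsilon^2/4}$, but Not More

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen and Li showed that the minimizer of the empirical score matching loss can be close to the true score while its sampler is only a kernel density estimator. A sufficiently accurate score, however, makes the output indistinguishable from a fresh sample, even to someone who holds the training set. We determine how much *detectable* copying a good empirical score allows. Suppose its mean squared noise-prediction error is at most $\varepsilon^2$ at every noise level that the sampler visits. In dimension $d$, with $1/\log d\ll\varepsilon\le1$, the largest possible probability of a detectable copy is $1-d^{-(1+o(1))\varepsilon^2/4}$. This value is attained, with polynomially many training samples, by a faint perturbation of any low-dimensional target. In particular, the score error can tend to zero while the probability of copying tends to one. The converse holds for every sample size and every target with a second moment. It follows from a bound $\frac{\varepsilon^2}{4}\log d+8\varepsilon$ on the KL error of the sampler, which involves neither the time horizon nor the size of the data. Both terms are necessary.

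## 1. Introduction

Score-based Generative Models (SGMs) learn the score of a noised data distribution and use it to reverse the noising process (Ho et al., 2020; Song et al., 2021). Their convergence theory assumes that the learned score is accurate in $L^2$.

Li, Chen and Li (2024), cited below as LCL, argue that such accuracy does not make a model creative. They study the *empirical optimal score function*, the exact minimizer of the training loss. Their Theorem 3.1 shows that it is accurate given enough samples, namely $\exp(O(d)/\delta)$ for a target in a ball of radius $O(\sqrt d)$ and early stopping time $\delta$. Their Theorem 4.3 shows that its sampler returns a blurred training point.

These two statements pull against each other. Once the score error is small enough, a blurred training point has almost the same law as a blurred fresh sample, conditionally on the training set. The output is then a copy only in the way it was computed. This leaves a quantitative question open:

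*How often can the empirical optimal score produce a recognizable copy while remaining a good score?*

We answer it with an example and a matching impossibility result.

### 1.1 A toy model argument

The following heuristic explains the answer. Take noise of unit variance. Let the target put half of its mass at the origin and spread the other half over a sphere of radius $\rho$. Two thresholds for $\rho$ matter.

A shift of length $\rho$ in an unknown direction is hidden by the noise when $\rho\ll d^{1/4}$. A shift toward one of $N$ known training points is recognizable when $\rho\gg\sqrt{\log N}$. Suppose $\rho$ lies between the two. On a fresh noisy sample, the true and the empirical denoiser both return almost zero, so the score is good. On a generated sample, the empirical denoiser returns a training point on the sphere half of the time, so the model copies.

This model has a large score error at one higher noise level, where the training points first become recognizable. To spread that error out, we draw $\rho$ from the scale-free law $\mathbb P(\rho\le r)=(r/R)^\kappa$, with $R$ slightly below $d^{1/4}$. Every noise level then carries an error of at most about $\kappa$. The fraction of training points that never become recognizable is about $R^{-\kappa}\approx d^{-\kappa/4}$.

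### 1.2 Contributions

- We show in Theorems 3.1 and 4.1 that this construction works, and that it can be attached to any bounded low-dimensional target. With polynomially many samples, the empirical optimal score is good at all times $t\ge\delta$, and its sampler copies with probability about $1-d^{-\varepsilon^2/4}$.
- We show in Theorem 5.1 that no target, sample size or copy test does better. Theorem 5.3 combines the two directions. It also identifies the worst KL error of the sampler as $\varepsilon+\varepsilon^2\log d$, up to universal constants, in every dimension.

**Notations.** The target is $p_*$, and $y_1,\dots,y_N$ are i.i.d. samples from it. We write $\pi^d$ for the standard Gaussian law, $Z$ for an independent sample from $\pi^d$, and $L=\log d$. Logarithms are natural, and $x_\pm=\max(\pm x,0)$. Expectations include the training set unless stated otherwise.

### 1.3 Literature review

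**Convergence of SGMs.** Girsanov's theorem bounds the KL error by the score error integrated over time (Chen et al., 2023; Benton et al., 2024). Dupuis et al. (2026) and Khelifa et al. (2026) refine this bound for general learned scores. We use the independence of the training points to replace the time horizon by $\frac14\log d+O(1/\varepsilon)$ for the empirical optimal score.

**Sample complexity of SGMs.** Wibisono et al. (2024) and Dou et al. (2024) obtain minimax rates for score estimation in fixed dimension. The preprint [A] shows that a distribution can be much easier to learn than its score. Our example goes the other way: a specific estimator has a good score and a bad output law.

**Memorization in SGMs.** Gu et al. (2023) note that the empirical optimal score reproduces the data when there is no early stopping. Biroli et al. (2024) and Biroli and Mézard (2024) locate the collapse onto training points through the random energy model, with $N$ exponential in $d$. The threshold $\sqrt{\log N}$ above is an instance of their transition, and the threshold $d^{1/4}$ is classical (Ingster and Suslina, 2003). Ye et al. (2025) bound the gap between the two scores from below, measured on noised *training* points. Targets with mass spread over many scales also appear in the query lower bounds of [B], where an adversary chooses the score error.

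The closest work after LCL is Farghly et al. (2026). They use Girsanov's theorem to show that training and population losses cannot both be small without a very large sample. That argument concerns errors whose time integral is below a small constant. We treat the range beyond it, where a good score and detectable copying do coexist. To our knowledge, neither the example nor the horizon-free converse was known.

## 2. Score-based Generative Models

### 2.1 The empirical optimal score function

The forward process is $X_t=\mu(t)y+\sigma(t)Z$, with $\mu(t)=e^{-t}$ and $\sigma(t)^2=1-e^{-2t}$. Its transition density is $p_t(x|y)$, and its noise-to-signal ratio is $\lambda(t)=\sigma(t)/\mu(t)$. Let $p_t$ be the law of $X_t$ when $y\sim p_*$, and put

$$
\mathsf p_t(x)=\frac1N\sum_{i=1}^N p_t(x|y_i),\qquad w_i(t,x)=\frac{p_t(x|y_i)}{\sum_j p_t(x|y_j)} .
$$

The true score is $u=\nabla\log p_t$ and the empirical optimal score is $s^N=\nabla\log\mathsf p_t$. The corresponding denoisers are $m(t,x)=\mathbb E[y\mid X_t=x]$ and $m^N=\sum_iw_iy_i$. They satisfy $s^N-u=\mu\sigma^{-2}(m^N-m)$.

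The reverse SDE driven by $s^N$, started from $\mathsf p_T$ and stopped at forward time $\delta$, outputs a sample of $\mathsf p_\delta$. We take this as the output law. Starting from $\pi^d$ changes every probability by at most $\mathrm{TV}(\mathsf p_T,\pi^d)$. In the example of Section 3 this is $O(d^{-1/2})$ for $T\ge\log d$.

### 2.2 Good scores and detectable copies

**Assumption 2.1** (second moment). $\mathbb E_{y\sim p_*}\|y\|^2<\infty$.

**Assumption 2.2** (score estimation error). For every $t\ge\delta$,

$$
\mathcal I(t):=\sigma(t)^2\,\mathbb E\,\mathbb E_{x\sim p_t}\|s^N(t,x)-u(t,x)\|^2\le\varepsilon^2 .
$$

The quantity $\mathcal I(t)$ is the excess noise-prediction loss, summed over all coordinates. Dividing $X_t$ by $\sigma(t)$ turns time $t$ into a problem with data $y/\lambda(t)$ and unit noise. In these units, $\mathcal I(t)=\mathbb E\|m^N-m\|^2$. Since $(\log\lambda)'=\sigma^{-2}$, Assumption 2.2 gives

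$$
\int_\delta^T\mathbb E\,\mathbb E_{p_t}\|s^N-u\|^2\,dt\le\varepsilon^2\log\frac{\lambda(T)}{\lambda(\delta)} .\tag{1}
$$

A *copy test* is a set $\mathcal A\subset\mathbb R^d$ that depends measurably on the training set. Its *false alarm rate* and *copy rate* are

$$
\alpha=\mathbb E\,p_\delta(\mathcal A),\qquad\beta=\mathbb E\,\mathsf p_\delta(\mathcal A).
$$

Requiring a small $\alpha$ excludes resemblances that a fresh sample would also show. Our converse covers all tests. Our example uses the *denoiser test*

$$
\mathcal A_\star=\{x:\max_iw_i(\delta,x)\ge1-d^{-10}\},
$$

which flags $x$ when the empirical denoiser puts almost all of its weight on one training point.

### 2.3 Error analysis for the sampler

**Theorem 2.3** (Girsanov bound; see Chen et al., 2023; Benton et al., 2024). *Under Assumption 2.1, for every training set and $0<\delta\le T$,*

$$
\mathrm{KL}(p_\delta\|\mathsf p_\delta)\le\mathrm{KL}(p_T\|\mathsf p_T)+\int_\delta^T\mathbb E_{p_t}\|s^N-u\|^2\,dt .
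$$

Let $H$ be the binary entropy. By data processing, every copy test satisfies

$$
(1-\alpha)\log\frac1{1-\beta}\le\mathbb E\,\mathrm{KL}(p_\delta\|\mathsf p_\delta)+H(\alpha).\tag{2}
$$

For targets of radius $O(\sqrt d)$ and $\varepsilon,\delta\le1$, Theorem 2.3 and (1) bound the KL error by $\frac{\varepsilon^2}2\log(d/\delta)+O(1)$. This does not tell us whether a good empirical score can copy at all. It also gives nothing uniform over targets of unrestricted size.

## 3. A good score estimate: a multiscale target

Fix $k\ge1$ and put $n=d-k$. Let $\nu$ be any law on the centered ball of radius $\sqrt d$ in $\mathbb R^k$. We add a faint perturbation in the other $n$ coordinates:

$$
p_*=\nu\otimes h,\qquad h(a)\propto\|a\|^{\kappa-n}\,\mathbf 1\{\|a\|\le\lambda(\delta)R\},\qquad R=\frac{d^{1/4}}{L^2}.\tag{3}
$$

**Theorem 3.1** (Approximation error at every noise level). *There are $C$ and $d_0$, depending only on $k$, with the following property. Suppose that*

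$$
d\ge d_0,\qquad\frac1{2L^2}\le\kappa\le1,\qquad d^{-3}\le\delta\le1,\qquad d^{2k+12}\le N\le d^{\log d}.
$$

*Then the target (3) satisfies $\mathcal I(t)\le\kappa(1+C/L)$ for all $t\ge\delta$.*

**Remark 3.2.**

(a) *Sample size.* The target lies in a ball of radius $\sqrt{2d}$, so it belongs to Case 2 of LCL's Theorem 3.1. Here polynomially many samples suffice, also at their choice of $\delta$ of order $1/d$.

(b) *Choice of norm.* LCL average the unweighted error over $t\in[\delta,T]$. By (1), the expectation of that average is at most $3\kappa(1+C/L)$ whenever $T\ge\log d$. Markov's inequality gives a high-probability version. For fixed $\delta$, the unweighted error is also $O(\kappa)$ at each single time.

The proof is in Appendix A.

*Sketch of proof.* Let $\rho_i$ be the length of the perturbation of $y_i$, in units of the noise. By symmetry, the main part of the error is at most $\mathbb E\sum_i\rho_i^2w_i^2$. We integrate by parts in the direction of one perturbation and then in its length. The second step uses the power law and gives $\mathbb E\rho_i^2w_i^2\le\kappa(1+o(1))\mathbb Ew_i$. The weights sum to one. ∎

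## 4. A bad SGM: detectable memorization

**Theorem 4.1** (The sampler copies). *In the setting of Theorem 3.1, the denoiser test satisfies*

$$
\alpha\le\frac1d,\qquad\beta\ge1-\Big(\frac{L^{16}}d\Big)^{\kappa/4}-d^{-10}.
$$

The proof is in Appendix B. On a flagged output, one application of the model's denoiser returns a training point to within $d^{-9}$. This is far below the blur $\sigma(\delta)\ge d^{-3/2}$.

Now take $\kappa=L^{-1/2}$ and let $d\to\infty$. The score error tends to zero, both at every noise level and in LCL's averaged norm. Yet the test flags a $1-o(1)$ fraction of generated samples and at most a $1/d$ fraction of fresh ones.

In particular, $\mathbb E\,\mathrm{TV}(p_\delta,\mathsf p_\delta)\to1$. Thus the bound $\mathrm{TV}\lesssim\varepsilon_{\rm score}+\sqrt d\,e^{-T}$ quoted in LCL's Theorem 2.3 cannot have a universal constant when $\varepsilon_{\rm score}^2$ is a time average. This is so even for the empirical optimal score.

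## 5. A limit on bad SGMs: the example is optimal

One might hope to copy more by spreading the error over a longer range of noise levels. The next theorem rules this out.

**Theorem 5.1** (Horizon-free error bound). *Let $d,N\ge1$, $\delta>0$ and $0<\varepsilon\le1$. Under Assumptions 2.1 and 2.2,*

$$
\mathbb E\,\mathrm{KL}(p_\delta\|\mathsf p_\delta)\le\frac{\varepsilon^2}4\log d+8\varepsilon .
$$

*Sketch of proof.* Use units in which the noise at time $\delta$ is one. Accuracy at that single time forces a fresh noisy sample to lie within squared distance $\|Z\|^2+O(\sqrt d)$ of a training point. At noise levels well above $d^{1/4}$, this excess costs almost no likelihood. Since the training points are independent, if one such point is very likely to exist then many do. A leave-one-out argument then shows that the KL error at those levels is small. Theorem 2.3 is needed only for the levels below. ∎

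The first step also shows that faintness is unavoidable. Under a good score, a fresh sample is, to leading order, no farther from the training set than an output is from its own source. In Theorem 4.1 it is the denoiser that exposes the copy.

The term linear in $\varepsilon$ is needed, already in one dimension.

**Proposition 5.2.** *There is a universal $c>0$ such that, for all $d\ge1$, $\delta>0$ and $0<\varepsilon\le1$, some finitely supported target and some $N$ satisfy Assumption 2.2 and $\mathbb E\,\mathrm{TV}(p_\delta,\mathsf p_\delta)\ge c\sqrt\varepsilon$.*

Both results are proved in Appendix C.

Consider all targets and sample sizes that satisfy Assumptions 2.1 and 2.2. Let $K^*(d,\varepsilon)$ be the supremum of $\mathbb E\,\mathrm{KL}(p_\delta\|\mathsf p_\delta)$ over them. Let $\beta^*(d,\varepsilon)$ be the supremum of the copy rate over them and over all tests with $\alpha\le1/d$. By rescaling the target, neither quantity depends on $\delta$.

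**Theorem 5.3** (Sharp trade-off between score accuracy and copying).

- (**copy rate**) *For large $d$, uniformly in $1/\log d\le\varepsilon\le1$,*
$$
\log\frac1{1-\beta^*(d,\varepsilon)}=\frac{\varepsilon^2}4\log d+O(\varepsilon+\varepsilon^2\log\log d).
$$
- (**sampling error**) *For all $d\ge1$ and $0<\varepsilon\le1$, with universal constants,*
$$
K^*(d,\varepsilon)\asymp\varepsilon+\varepsilon^2\log d .
$$

*Proof.* The upper bounds follow from Theorem 5.1 and (2). In the first claim, the terms involving $\alpha$ are $O(L/d)=O(\varepsilon)$.

For large $d$ and $\varepsilon\ge1/L$, apply Theorems 3.1 and 4.1 with $k=1$ and $\kappa=\varepsilon^2/(1+C/L)$. They give $\log\frac1{1-\beta}\ge\frac\kappa4(L-16\log L)-d^{-9}$, which proves the first claim. By (2), they also give $K^*\ge\varepsilon^2L/8$.

In all remaining cases, $\varepsilon^2\log d=O(\varepsilon)$. Finally, Proposition 5.2 and Pinsker's inequality always give $K^*\ge2c^2\varepsilon$. ∎

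For example, the least score error compatible with a fixed copy rate $\beta\in(0,1)$ is

$$
\varepsilon^2=(4+o(1))\,\frac{\log(1/(1-\beta))}{\log d}.
$$

## 6. Discussion and Conclusion

LCL's counter-example can be strengthened until almost every output is a recognizable copy, with polynomially many samples and a vanishing score error. It cannot be pushed below $\varepsilon^2\asymp1/\log d$. Under that scale, an output of the empirical optimal score passes every copy test, whatever the target.

Our results concern a single output of the exactly simulated sampler, and they measure accuracy on average over the training set. They do not address trained networks. Theorem 5.1 holds in every dimension, but the example is asymptotic and its logarithmic factors require very large $d$. We therefore report no numerical experiments.

## Broader Impact

A small excess loss on held-out data, even at every noise level, does not by itself show that a model keeps its training data private.

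## Appendix A. Approximation error for the multiscale target

In Appendices A and B, constants depend only on $k$, and $d$ is large.

Fix $t\ge\delta$ and rescale to unit noise. A training point is then $y_i=(V_i,a_i)$ with $a_i=\rho_i\Theta_i$, where $V_i,\rho_i,\Theta_i$ are independent and:

- $\|V_i\|\le d^2$, because $\lambda(t)^2\ge2\delta\ge d^{-3}$;
- $\Theta_i$ is uniform on the unit sphere of $\mathbb R^n$;
- $\rho_i$ has density $\kappa\rho^{\kappa-1}/r^\kappa$ on $(0,r]$, where $r=R\lambda(\delta)/\lambda(t)\le R$.

Let $X=(X',X'')=(V_0+Z',a_0+Z'')$ be a fresh noisy sample. The true denoiser splits as $m=(m'(X'),m''(X''))$. The weights $w_i$ are proportional to $A_iB_i$, where

$$
A_i=e^{-\|X'-V_i\|^2/2}\le1,\qquad B_i=e^{a_i\cdot X''-\rho_i^2/2}.
$$

Put $G_{-i}=\sum_{j\ne i}A_jB_j$, $q=\mathbb E[A_1\mid X']$ and $v=\|X''\|^2/(n-1)$. Let $\mathcal F_i$ be generated by $X$ and all training points except $y_i$.

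**Proof of Theorem 3.1.** We use Lemma A.1 below and its constant $\theta=C_0\kappa/L$.

*Step 1: good events.* Define

$$
\mathcal E_i=\big\{|v-1|\le L/\sqrt d,\ \ q\ge d^{-2k-10},\ \ G_{-i}\ge d\big\}\in\mathcal F_i .
$$

Since $\|a_0\|^2\le\sqrt d$, Gaussian and chi-square tail bounds show that the first condition fails with probability at most $e^{-cL^2}$.

The density of $X'$ is $(2\pi)^{-k/2}q$. Integrating it over the ball of radius $2d^2$ shows that the second condition fails with probability at most $Cd^{-10}$.

Given $X$, the variables $A_j\min(B_j,1)$ are i.i.d. in $[0,1]$. On $\{\rho_j\le1,\ a_j\cdot X''\ge0\}$ we have $B_j\ge e^{-1/2}$. This event is independent of $A_j$ and has probability at least $d^{-1/4}/2$. Under the second condition, the sum of these variables over $j\ne i$ therefore has mean at least $d^{7/4}/4$. By Chernoff's bound, the third condition then fails with probability at most $e^{-d}$. As $N\le e^{L^2}$,

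$$
\mathbb P\Big(\bigcup_i\mathcal E_i^c\Big)\le Cd^{-10}.\tag{4}
$$

On $\mathcal E_i$ we have $w_i=\eta B_i/(1+\eta B_i)$ with $\eta=A_i/G_{-i}\le1/d$. So Lemma A.1 applies conditionally on $\mathcal F_i$ and $V_i$.

*Step 2: the last $n$ coordinates.* Let $e=X''/\|X''\|$, and let $a_i^\perp$ be the part of $a_i$ orthogonal to $e$. Changing the sign of a single $a_i^\perp$ preserves the joint law and all the weights. Cross terms therefore vanish, and Lemma A.1(a) and (4) give

$$
\mathbb E\Big\|\sum_iw_ia_i^\perp\Big\|^2\le\mathbb E\sum_i\rho_i^2w_i^2\le\kappa(1+C/L)+CR^2d^{-10}.\tag{5}
$$

Along $e$, the sub-Gaussian maximal inequality on the sphere gives

$$
\mathbb E\Big(\sum_iw_i\,a_i\cdot e\Big)^2\le R^2\,\mathbb E\max_i(\Theta_i\cdot e)^2\le\frac{CR^2\log N}d\le Cd^{-1/2}.
$$

The vector $m''=\mathbb E[a_1B_1\mid X]/\mathbb E[B_1\mid X]$ is a nonnegative multiple of $e$. Inequality (8) below, with $f(\zeta)=e^{\rho\zeta}$, shows that its length is at most $R^2\|X''\|/(n-1)$. Thus $\mathbb E\|m''\|^2\le CR^4/d=CL^{-8}$.

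Since $\kappa/L\ge L^{-3}/2$, these $n$ coordinates contribute at most $\kappa(1+C/L)$ in total.

*Step 3: the first $k$ coordinates.* Put $f_i=V_i-m'(X')$ and $F=\sum_iw_if_i$. It remains to show that $\mathbb E\|F\|^2\le C\theta$.

Let $F_{-i}=\sum_{j\ne i}A_jB_jf_j/G_{-i}$, which is $\mathcal F_i$-measurable. From $F=w_if_i+(1-w_i)F_{-i}$ we get

$$
\|F\|^2=\sum_iw_i^2\|f_i\|^2+\sum_iw_i(1-w_i)\,f_i\cdot F_{-i}.\tag{6}
$$

Since $\|f_i\|\le2d^2$, the terms for which $\mathcal E_i$ fails contribute at most $Cd^{-6}\le\theta$ in expectation.

Work on $\mathcal E_i$ and set $\psi(\eta)=\mathbb E[B_i/(1+\eta B_i)^2\mid X]$. In the notation of Lemma A.1, $\eta\psi(\eta)=\mathbb Ew(1-w)$. For $\eta\le1/d$, part (b) gives

$$
0\le-\frac{\eta\psi'(\eta)}{\psi(\eta)}=\frac{2\,\mathbb Ew^2(1-w)}{\mathbb Ew(1-w)}\le2\theta .
$$

Hence $\chi:=\psi(A_i/G_{-i})/\psi(1/G_{-i})$ lies in $[1,A_i^{-2\theta}]$.

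Let $\mathbb E_\star$ integrate $V_i$ against its law reweighted by $A_i/q$. This is the posterior law of $V_0$ given $X'$, so $\mathbb E_\star f_i=0$. With $c_i=q\,\psi(1/G_{-i})/G_{-i}$, every bounded $g$ satisfies

$$
\mathbb E[w_i(1-w_i)g(V_i)\mid\mathcal F_i]=c_i\,\mathbb E_\star[\chi g].
$$

Taking $g=1$ shows that $c_i\le\mathbb E[w_i(1-w_i)\mid\mathcal F_i]$. Taking $g=f_i$, and then $g=\|f_i\|^2$ together with part (b), gives

$$
\big\|\mathbb E[w_i(1-w_i)f_i\mid\mathcal F_i]\big\|\le c_iD_1,\qquad\mathbb E[w_i^2\|f_i\|^2\mid\mathcal F_i]\le\theta c_iD_2.\tag{7}
$$

Here $D_1=\mathbb E_\star[(A_i^{-2\theta}-1)\|f_i\|]$ and $D_2=\mathbb E_\star[A_i^{-2\theta}\|f_i\|^2]$ depend only on $X'$.

Under $\mathbb E\,\mathbb E_\star$, the pair $(A_i^{-2\theta},f_i)$ has the law of $(e^{\theta\|Z'\|^2},\ \mathbb E[Z'|X']-Z')$. As $Z'$ is a standard Gaussian in the fixed dimension $k$, Jensen and Cauchy–Schwarz give $\mathbb ED_1^2\le C\theta^2$ and $\mathbb ED_2\le C$.

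Let $\Delta$ be the first sum in (6). By (7), the bound on $c_i$ and $\sum_iw_i=1$, we have $\mathbb E\Delta\le C\theta$. The second sum, restricted to the events $\mathcal E_i$, has expectation at most

$$
\mathbb E\Big[D_1\sum_iw_i(1-w_i)\|F_{-i}\|\Big]=\mathbb E\Big[D_1\sum_iw_i\|F-w_if_i\|\Big]\le\mathbb E\big[D_1(\|F\|+\sqrt\Delta)\big].
$$

Thus $\mathbb E\|F\|^2\le C\theta+C\theta(\mathbb E\|F\|^2)^{1/2}$, which gives $\mathbb E\|F\|^2\le C\theta$. ∎

**Lemma A.1** (Weight of one training point). *Fix $X''$ with $|v-1|\le L/\sqrt d$, and fix $0<\eta\le1/d$. Draw $a=\rho\Theta$ as above. Put $B=e^{a\cdot X''-\rho^2/2}$, $\xi=\eta B$ and $w=\xi/(1+\xi)$. There is a constant $C_0$ such that, with $\theta=C_0\kappa/L$:*

(a) $\mathbb E\rho^2w^2\le\kappa(1+C/L)\,\mathbb Ew$;

(b) $\mathbb Ew^2\le\theta\,\mathbb Ew(1-w)$;

(c) $\mathbb P(w\ge1-d^{-10})\le2d^{-3}\,\mathbb Ew$.

*Proof.* The variable $\zeta=\Theta\cdot X''$ has density $\omega(\zeta)\propto(\|X''\|^2-\zeta^2)_+^{(n-3)/2}$. For every $X''\ne0$ and every smooth increasing $f$, integration by parts gives

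$$
\mathbb E\,\zeta f(\zeta)=\frac{\mathbb E[(\|X''\|^2-\zeta^2)f'(\zeta)]}{n-1}\le v\,\mathbb Ef'(\zeta).\tag{8}
$$

*Upper tail.* Given $\rho$, the event $\{\xi\ge e^\tau\}$ is $\{\zeta\ge\zeta_0+\tau/\rho\}$, where $\zeta_0=\rho/2+\rho^{-1}\log(1/\eta)\ge\rho/2$. On the positive part of the support, $(\log\omega)'(\zeta)\le-\frac{n-3}{v(n-1)}\zeta\le-\frac23\zeta$. So $\omega(\zeta+\tau/\rho)\le e^{-\tau/3}\omega(\zeta)$ for $\zeta\ge\zeta_0$ and $\tau\ge0$. Therefore

$$
\mathbb P(\xi\ge e^\tau)\le e^{-\tau/3}\,\mathbb P(\xi\ge1).\tag{9}
$$

Since $w\ge1-d^{-10}$ implies $\xi\ge d^9$, and $\mathbb P(\xi\ge1)\le2\mathbb Ew$, part (c) follows.

Inequality (9) also gives $\mathbb E[\log(1+\xi);\xi\ge1]\le4\,\mathbb P(\xi\ge1)\le16\,\mathbb E[w^2;\xi\ge1]$. For $\xi<1$ we have $\log(1+\xi)=-\log(1-w)\le w+w^2$. Hence

$$
\mathbb E\log(1+\xi)\le\mathbb Ew+16\,\mathbb Ew^2.\tag{10}
$$

*Integration by parts in $\rho$.* Let $\Psi(\rho)=\mathbb E[\log(1+\xi)\mid\rho]\ge0$. Since $\partial_\zeta w=\rho w(1-w)$, inequality (8) gives

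$$
\rho\Psi'(\rho)=\mathbb E[w(\rho\zeta-\rho^2)\mid\rho]\le\rho^2\,\mathbb E[(v-1)w(1-w)-w^2\mid\rho].
$$

The power law gives

$$
\mathbb E\,\rho\Psi'(\rho)=\frac\kappa{r^\kappa}\int_0^r\rho^\kappa\Psi'(\rho)\,d\rho=\kappa\Psi(r)-\kappa\,\mathbb E\Psi(\rho)\ge-\kappa\,\mathbb E\log(1+\xi).
$$

Also $\rho^2|v-1|\le L^{-3}\le2\kappa/L$. Write $S=\mathbb E\rho^2w^2/\mathbb Ew$ and $U=\mathbb Ew^2/\mathbb Ew$. The last two displays and (10) yield

$$
S\le\kappa(1+2/L+16U).\tag{11}
$$

*Small $\rho$.* By (8), $\mathbb Ee^{\tau\zeta}\le e^{v\tau^2/2}$ for $\tau\ge0$. So $\mathbb E[w^2\mid\rho]\le\eta^2e^{2\rho^2}$. The event $\{\zeta\ge0\}$ gives $\mathbb E[w\mid\rho]\ge\frac14\eta e^{-\rho^2/2}$. When $\rho^2\le L/5$, the ratio of these two bounds is at most $4d^{-1/2}$. Splitting at $\rho^2=L/5$, we get

$$
U\le4d^{-1/2}+5S/L.\tag{12}
$$

Solving (11) and (12) gives $S\le\kappa(1+C/L)$ and $U\le C\kappa/L$. These imply (a) and (b). ∎

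## Appendix B. Memorization effects

**Proof of Theorem 4.1.** Use the notation of Appendix A at $t=\delta$, so that $r=R$. Lemma A.1(c) and (4) give

$$
\alpha\le Cd^{-10}+2d^{-3}\,\mathbb E\sum_iw_i\le1/d.
$$

By symmetry, we may take the generated sample to be $y_1+Z$. The event $\rho_1\ge L^2$ fails with probability $(L^2/R)^\kappa=(L^{16}/d)^{\kappa/4}$. The event that $\Theta_i\cdot\Theta_1\le1/2$ for all $i\ge2$ fails with probability at most $Ne^{-n/8}$. On both events, the differences $b_i=y_i-y_1$ satisfy

$$
\|b_i\|^2\ge\rho_1^2-\rho_1\rho_i+\rho_i^2\ge\tfrac34L^4\qquad(i\ge2).
$$

At the point $y_1+Z$ we have $1-w_1\le G:=\sum_{i\ge2}e^{b_i\cdot Z-\|b_i\|^2/2}$. Moreover, $\mathbb E_Z\sqrt G\le\sum_{i\ge2}e^{-\|b_i\|^2/8}$. So $G>d^{-10}$ has conditional probability at most $d^5Ne^{-3L^4/32}$. Since $N\le e^{L^2}$, the last two failure probabilities sum to less than $d^{-10}$. ∎

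## Appendix C. Optimality of the example

We divide the data by $\lambda(\delta)$. A noisy sample is then $y+\lambda Z$ with $\lambda=\lambda(t)/\lambda(\delta)\ge1$, and the stopping time corresponds to $\lambda=1$. Let $K(\lambda)$ be the expected KL divergence from the true to the empirical noisy law at level $\lambda$.

Let $y_0$ be a fresh sample and put $b_i=y_i-y_0$ for $1\le i\le N$. Define

$$
\Gamma=\Big(\min_i\|Z-b_i\|^2-\|Z\|^2\Big)_+,\qquad E_i=\frac{\|b_i\|^2}{2\lambda^2}-\frac{b_i\cdot Z}\lambda,\qquad\Xi=\min_i(E_i)_+ .
$$

Thus $e^{-E_i}$ is the likelihood ratio of $y_i$ to $y_0$ at the point $y_0+\lambda Z$.

**Proof of Theorem 5.1.** Take $\ell=1/\varepsilon\ge1$ and $\lambda=d^{1/4}e^{2\ell}$. Lemmas C.1 and C.2 below give

$$
\mathbb E\,\Xi\le\tfrac52e^{-4\ell}+\sqrt{5/2}\,e^{-2\ell}\le2e^{-2\ell}.
$$

By Lemma C.3, $K(\lambda)\le3/\ell+4\ell e^{-\ell}\le6/\ell$. Theorem 2.3 and (1) now give

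$$
K(1)\le\varepsilon^2\log\lambda+K(\lambda)\le\frac{\varepsilon^2}4\log d+2\varepsilon+6\varepsilon.\qquad∎
$$

The first lemma uses a known principle: small Fisher information relative to a mixture implies closeness to its components after reweighting (see Niles-Weed, 2026).

**Lemma C.1.** *If $\mathcal I(\delta)\le1$, then $\mathbb E\Gamma\le5\sqrt d$.*

*Proof.* Fix the training set. Let $p$ and $\mathsf p$ be the two noisy densities at level one, and let $X=y_0+Z$. Draw an index $J$ with probabilities $w_j(X)$.

Given $J=j$, the density of $W=X-y_J$ with respect to $\pi^d$ is proportional to $(p/\mathsf p)(\cdot+y_j)$. Its Fisher information relative to $\pi^d$ is therefore

$$
I_j=\mathbb E\big[\|\nabla\log(p/\mathsf p)(X)\|^2\mid J=j\big].
$$

The inequalities of Talagrand (1996) and Gross (1975) state that $W_2^2\le2\,\mathrm{KL}\le I$ relative to $\pi^d$. So, given $J=j$, we can couple $W$ with a standard Gaussian at mean squared distance at most $I_j$. Expanding the square,

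$$
\mathbb E[(\|W\|^2-d)_+\mid J=j]\le\mathbb E(\|Z\|^2-d)_++2\sqrt{dI_j}+I_j .
$$

Averaged over $J$ and the training set, $I_J$ has mean $\mathcal I(\delta)\le1$. Since $\Gamma\le(\|W\|^2-d)_++(d-\|Z\|^2)_+$, we obtain

$$
\mathbb E\Gamma\le\mathbb E\big|\|Z\|^2-d\big|+2\sqrt d+1\le\sqrt{2d}+2\sqrt d+1\le5\sqrt d.\qquad∎
$$

**Lemma C.2.** *For $\lambda\ge1$, we have $\mathbb E\,\Xi\le\mathbb E\Gamma/(2\lambda^2)+\sqrt{\mathbb E\Gamma/2}\,/\lambda$.*

*Proof.* Let $i$ minimize $\|b_i\|^2-2b_i\cdot Z$. This minimum is at most $\Gamma$.

Let $j$ be the first index minimizing $\|b_j\|$. It does not depend on $Z$, so we can write $b_j\cdot Z=\|b_j\|\zeta$ with $\zeta$ standard normal.

If $b_i\cdot Z\ge0$, then

$$
E_i=\frac{\|b_i\|^2-2b_i\cdot Z}{2\lambda^2}-\Big(\frac1\lambda-\frac1{\lambda^2}\Big)b_i\cdot Z\le\frac\Gamma{2\lambda^2}.
$$

Otherwise $\|b_j\|^2\le\|b_i\|^2\le\Gamma$, and so $E_j\le\Gamma/(2\lambda^2)+\sqrt\Gamma\,\zeta_-/\lambda$. In both cases this last expression bounds $\Xi$. Apply Cauchy–Schwarz with $\mathbb E\zeta_-^2=1/2$. ∎

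The next proof begins with the exchangeability argument behind multi-sample bounds on mutual information (Poole et al., 2019).

**Lemma C.3.** *For $\ell\ge1$, we have $K(\lambda)\le3/\ell+2\ell e^\ell\,\mathbb E\,\Xi$.*

*Proof.* Let $p$ and $\mathsf p$ be the noisy densities at level $\lambda$, and let $X=y_0+\lambda Z$. Let $\mathsf p^+$ be the kernel density estimator built from $y_0,\dots,y_N$.

By exchangeability, $\mathbb E[p(X)/\mathsf p^+(X)]=1$. So $\mathbb E\log(p/\mathsf p^+)(X)\le0$. With $G=\sum_{i=1}^Ne^{-E_i}$ we have $(\mathsf p^+/\mathsf p)(X)=(1+1/G)/(1+1/N)$. Therefore

$$
K(\lambda)\le\mathbb ED,\qquad D=\log(1+1/G)-\log(1+1/N).
$$

Given $(y_0,Z)$, the count $M=\#\{i:E_i\le1/\ell\}$ is binomial, with parameters $N$ and some $q$. Put $Q=(1-q)^N$. Markov's inequality gives $\mathbb EQ=\mathbb P(\Xi>1/\ell)\le\ell\,\mathbb E\,\Xi$.

If $M=0$, we use $G\ge e^{-\Xi}$ to get $D\le1+\Xi$. If $M\ge1$, we use $G\ge Me^{-1/\ell}$ to get $D\le1/\ell+1/M-1/N$.

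For $0<q<1$, the identity $\binom Nj\frac{N-j}{j+1}=\binom N{j+1}$ gives, conditionally on $(y_0,Z)$,

$$
\mathbb E\Big[\frac1M-\frac1N;\,M\ge1\Big]\le\frac2N\,\mathbb E\frac{N-M}{M+1}\le\frac{2(1-q)}{Nq}\le\frac2{\log(1/Q)}.
$$

The left side is also at most one, and it vanishes for $q\in\{0,1\}$. Separating the cases $Q\le e^{-\ell}$ and $Q>e^{-\ell}$ shows that it is at most $2/\ell+e^\ell Q$. Altogether,

$$
\mathbb ED\le\frac3\ell+(1+\ell+\ell e^\ell)\,\mathbb E\,\Xi\le\frac3\ell+2\ell e^\ell\,\mathbb E\,\Xi.\qquad∎
$$

**Proof of Proposition 5.2.** Placing a target on a coordinate axis changes neither $\mathcal I$ nor TV, so we take $d=1$. All constants below are universal. For a large integer $M$, let the target be uniform on the atoms

$$
x_j=4Me^{j/M},\qquad1\le j\le M^2 .
$$

Take $\Lambda=40M$ and $N=\Lambda M^2$. Let $\Lambda\xi_j$ be the number of training points at $x_j$.

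*Total variation.* The intervals $(x_j-2,x_j+2)$ are disjoint, and each carries at least $0.95$ of its own unit Gaussian. Test the difference of the two laws against the function equal to $\operatorname{sign}(\xi_j-1)$ on the $j$th interval and zero elsewhere. This gives

$$
\mathbb E\,\mathrm{TV}\ge0.45\,\mathbb E|\xi_1-1|\ge c/\sqrt M,
$$

where the last step uses the second and fourth central moments of the binomial law.

*Score error.* Fix $\lambda\ge1$, and let $P_j(x)$ be the true posterior probability of $x_j$. Then

$$
m^N-m=\frac{\sum_jP_j(\xi_j-1)(x_j-m)}{\sum_jP_j\xi_j}.
$$

For fixed $x$, the numerator is an average of $N$ i.i.d. centered variables. Its second moment is $\Lambda^{-1}\sum_jP_j^2(x_j-m)^2$. By Chernoff's bound, all $\xi_j\ge1/2$ except with probability $M^2e^{-5M}$. In any case $|m^N-m|\le4Me^M$. Bayes' rule then gives

$$
\mathcal I\le\frac4{\Lambda M^2}\sum_je_j+16M^4e^{-3M},\qquad e_j=\lambda^{-2}\,\mathbb E_Z\big[P_j\,(x_j-m)^2\big],\tag{13}
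$$

where $P_j$ and $m$ are evaluated at $x_j+\lambda Z$. We claim that $\sum_je_j\le CM$.

Fix $j$ and put

$$
b_i=\frac{x_i-x_j}\lambda,\qquad n_j=\#\{i:|b_i|\le1\},\qquad S_j=\sum_{i\ne j}e^{-b_i^2/32}.
$$

Since $P_i\propto e^{b_iZ-b_i^2/2}$, we have $P_j\le e^{|Z|+1/2}/n_j$ and $\mathbb EP_i\le\mathbb Ee^{b_iZ/2-b_i^2/4}=e^{-b_i^2/8}$. By Jensen and Cauchy–Schwarz, for every $\tau\ge0$,

$$
e_j\le\frac C{n_j}\Big(\mathbb E\sum_iP_ib_i^4\Big)^{1/2}\le\frac C{n_j}\big(\tau^4+e^{-\tau^2/32}S_j\big)^{1/2}.
$$

Choosing $\tau^2=32(\log S_j)_+$ gives $e_j\le Cn_j^{-1}\min\{\sqrt{S_j},\log(2+S_j)\}$.

Let $g_j=x_j/(M\lambda)$. The values $b_i$ with $x_i\ge x_j/2$ are $g_j/2$-separated, and the others satisfy $|b_i|\ge Mg_j/2$. So $S_j\le C(g_j^{-1}+g_j^{-2})$, and trivially $S_j\le M^2$. There are three cases.

- If $g_j\ge1$, then $e_j\le Cg_j^{-1/2}$.
- If $1/M\le g_j<1$, then $|b_i|\le1$ whenever $|i-j|\le1/(2g_j)$. So $n_j\ge1/(2g_j)$ and $e_j\le Cg_j\log(2/g_j)$.
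- The atoms with $g_j<1/M$ all lie in $(0,\lambda)$. For each of them, $n_j$ is at least the number of such atoms. Together they contribute at most $C\log M$.

The $g_j$ form a geometric sequence with ratio $e^{1/M}$, so the first two cases sum to at most $CM$. This proves the claim.

By (13), $\mathcal I\le C/M^2$ at every level $\lambda\ge1$. Taking $M=\lceil C'/\varepsilon\rceil$ with a large universal $C'$ finishes the proof. ∎
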